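\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\thr}{^{\mathrm{th}}}
\newcommand{\wu}{\overline{\omega}}
\newcommand{\wl}{\underline{\omega}}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\interior}{int}

\title{Stored Budgets Characterize the Safe and Stabilizing Policies\\ for Distributed Transient Frequency Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

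\begin{document}
\maketitle

\begin{abstract}
We consider lossless swing networks with constant injections, a phase-cohesive equilibrium, and an unsaturated actuator at every bus. Yuan, Zhao and Cort\'es used zero-sum budgets to give sufficient conditions for a policy to be safe and stabilizing on an energy sublevel set. We obtain a necessary and sufficient condition by letting budgets be stored. Each bus keeps one scalar account, trades with its neighbors through a logarithmic diffusion, and switches to a backup policy if the account runs empty. For every locally Lipschitz nominal policy, the resulting controller renders the frequency bounds invariant and the equilibrium globally asymptotically stable. Conversely, a nominal policy is safe and asymptotically stabilizing on an open set if and only if, on each compact subset, some choice of the design functions leaves it unchanged. We show that memory is needed: a memoryless filter that passes two particular safe and stabilizing policies cannot guarantee convergence. On a family of $n$-bus star networks with a small weight on frequency deviation, the new search space lowers the optimal cost by a factor of order at least $n^{1/4}$.
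\end{abstract}

\noindent\textbf{Keywords:} Distributed control; power systems; safe learning; converse theorems.

\section{Introduction}

A learned frequency controller can be deployed only if it respects the frequency limits and returns the grid to its operating point. The usual way to ensure this is to confine learning to policies that satisfy a sufficient condition. Every safe and stabilizing policy that fails the condition is then lost, however well it performs. This paper shows how a distributed controller can avoid this loss for the swing equations.

\subsection*{Literature Review}

Zhang and Cort\'es~\cite{ZC} combined a barrier inequality for safety with a sign condition on each input for stability. Cui, Jiang and Zhang~\cite{CJZ} learned monotone controllers with a stability guarantee. The closest work to ours is that of Yuan, Zhao and Cort\'es~\cite{YZC}. They let a bus inject energy if other buses compensate at the same instant, and they list negotiated exchanges of these budgets as future work. Their conditions are sufficient only, and convergence is established on a sublevel set of the energy. More recent safe designs include a feedback optimization scheme for linearized multi-area systems~\cite{ML} and the joint optimization of a stabilizing gain and a barrier filter for linear plants~\cite{CMDC}.

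For prestabilized discrete-time systems, all $\ell_p$-stabilizing controllers can be parameterized by a stable operator acting on disturbances reconstructed from an internal model~\cite{FGF}. This extends to distributed operators, although the finite-dimensional distributed parameterizations in~\cite{SMF} rest on sufficient gain conditions. These parameterizations do not by themselves enforce state constraints, and~\cite{SSFF} adds a predictive safety filter for that purpose. To our knowledge, no necessary and sufficient counterpart of the theorem in~\cite{YZC} is available.

Our construction borrows several ideas. Switching from an unverified policy to a verified backup is the Simplex architecture~\cite{Sha}; see~\cite{MBO} for a recent policy wrapper. Our accounts are virtual energy tanks, which have been used in reinforcement learning~\cite{ZPSC} and shared among agents by consensus~\cite{RFSB}. Logarithmic diffusion is a classical equation~\cite{Vaz}, and singular couplings appear in funnel synchronization~\cite{LTS}. Li, De Carli and Dimarogonas~\cite{LDD} use a logarithmic barrier to keep a negotiated allocation of constraints feasible for every gain. They assume a strictly feasible start and a uniform feasibility margin, whereas our accounts may start empty and must be followed until the total margin is zero. Compensating the sinusoidal line flows by local feedback is also known, see e.g.~\cite{CPR}.

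\subsection*{Statement of Contributions}

We use the model of~\cite{YZC}: lossless lines, constant injections, exact measurements, and an unsaturated input at every bus. Policies are locally Lipschitz state feedbacks. Our main result, Theorem~\ref{thm:main}, concerns a distributed filter with one scalar state per bus. It improves~\cite[Theorem 4.4]{YZC} in two ways.

First, the guarantees hold for an arbitrary nominal policy and from every initial state, with no bound on the initial energy. Second, the search space is exact: a policy is safe and asymptotically stabilizing on an open set if and only if, on each compact subset, the filter can be tuned to leave it unchanged. The key step is an exchange law under which all accounts run empty at exactly the same time, without any prior bound on the rate of spending. The earlier theorem, with locally Lipschitz barrier functions, is the case of zero reserve.

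The price is a controller that has memory and whose input can jump once. Proposition~\ref{prop:memory} shows that filters without memory cannot have the same properties. We also show that neural nominal policies approach the finite-horizon cost of any safe and stabilizing distributed policy, uniformly on compact sets of initial states that exclude the equilibrium. Finally, on star networks with a small weight on frequency deviation, we prove that the search space of~\cite{YZC} can be suboptimal by an unbounded factor.

\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean norm and the $1$-norm, and $\ones$ for the vector of ones. Scalar functions act on vectors componentwise. A function on $[0,\infty)$ is of class $\Kc$ if it is continuous, strictly increasing, and zero at zero. Extended class-$\Kc$ functions have the same properties on $\R$. We use Barbalat's lemma~\cite[Lemma 8.2]{Kha}: if $f$ is uniformly continuous on $[0,\infty)$ and $\int_0^t f$ has a finite limit, then $f(t)\to0$.

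\subsection{Power network dynamics}

The network is a connected undirected graph with a set $\Ic$ of $n\ge2$ buses and with $m$ lines. Its oriented incidence matrix is $B\in\R^{n\times m}$, and $\Nc_i$ is the set of neighbors of bus $i$. The state $x=(\lambda,\omega)$ consists of the line angle differences and the frequency deviations. It lies in $X=\Range(B^\top)\times\R^n$. As in~\cite{YZC}, angles are real numbers and are not reduced modulo $2\pi$. Topological notions refer to $X$. The swing equations are
\begin{equation}\label{eq:swing}
\dot\lambda=B^\top\omega,\qquad M\dot\omega=u-q(x),\qquad q(x)=D\omega+BY\sin\lambda-p .
\end{equation}
The diagonal matrices $M$, $D$, $Y$ contain the positive inertias $M_i$, dampings $D_i$, and susceptances $Y_k$. The injection $p$ is constant and $u$ is the control input.

Let $\omega^\infty=\sum_ip_i/\sum_iD_i$ and $\Gamma=(-\pi/2,\pi/2)^m$. We assume throughout that there is $\lambda^\infty\in\Gamma\cap\Range(B^\top)$ with
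\[
BY\sin\lambda^\infty=p-\omega^\infty D\ones .
\]
The synchronization condition in~\cite{YZC} serves to provide such a point. We write $x^\infty=(\lambda^\infty,\omega^\infty\ones)$, $\tilde x=x-x^\infty$, and $y=\omega-\omega^\infty\ones$.

\section{Problem Formulation}

Each bus has frequency limits and thresholds satisfying
\[
\wl_i<\wl_i\thr<\omega^\infty<\wu_i\thr<\wu_i .
\]
The interval $[\wl_i\thr,\wu_i\thr]$ is its \emph{dead zone}. The safe set is $\Qc=\{x\in X:\wl_i\le\omega_i\le\wu_i\text{ for all }i\}$.

A \emph{policy} is a locally Lipschitz map $\mu:X\to\R^n$. Each bus measures its own frequency and the angles of its incident lines. A policy is \emph{distributed} if $\mu_i$ depends only on measurements taken at bus $i$ and at its neighbors. Let $\Oc\subset\Qc$ be an open subset of $X$ containing $x^\infty$. We call $\mu$ \emph{feasible on $\Oc$} if, under $u=\mu(x)$,
\begin{itemize}
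\item $x^\infty$ is a Lyapunov stable equilibrium, and
\item every solution starting in $\Oc$ exists for all $t\ge0$, stays in $\Qc$, and converges to $x^\infty$.
\end{itemize}
The design goal is to minimize, subject to safety and stability, the cost
\begin{equation}\label{eq:cost}
J=\int_0^T\big(\gamma\|y\|^2+\|u\|^2\big)\,dt .
\end{equation}

We recall the search space of~\cite[Theorem 4.4]{YZC}. Its policies vanish in the dead zones, satisfy a barrier inequality, and obey $y_iu_i\le\tilde D_iy_i^2+b_i$, where $0<\tilde D_i<D_i$. The budgets $b_i$ sum to zero at each instant, and the restriction on their size implies $|b_i|\le\tilde D_iy_i^2$. Consequently, with $\tilde D=\mathrm{diag}(\tilde D_i)$,
\begin{equation}\label{eq:old}
y^\top u\le y^\top\tilde Dy,\qquad y_iu_i\le2D_iy_i^2\quad\text{for all }i .
\end{equation}
Safety and convergence are proved from the states with $\lambda\in\overline\Gamma$ and $V(x)<c$, where
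\[
V(x)=\tfrac12y^\top My+\sum_{k=1}^mY_k\int_{\lambda_k^\infty}^{\lambda_k}(\sin s-\sin\lambda_k^\infty)\,ds,
\qquad c=\min_{\lambda\in\partial\Gamma}V(\lambda,\omega^\infty\ones).
\]
We seek a search space that keeps these guarantees and omits no feasible policy.

\section{Search Space of Control Policies}

We treat safety first and stability second. We then construct the budget exchange and combine the three ingredients.

\subsection{Constraint ensuring frequency invariance}

We enforce the barrier inequality of~\cite{ZC,YZC} by clipping. Let $\alpha$ denote a collection of locally Lipschitz extended class-$\Kc$ functions $\overline\alpha_i,\underline\alpha_i$. For $v\in\R$, set
\[
\Pi_i(x,v)=
\begin{cases}
\min\Big\{v,\ q_i(x)+\dfrac{\overline\alpha_i(\wu_i-\omega_i)}{\omega_i-\wu_i\thr}\Big\}&\text{if }\omega_i>\wu_i\thr,\\[2mm]
v&\text{if }\wl_i\thr\le\omega_i\le\wu_i\thr,\\[1mm]
\max\Big\{v,\ q_i(x)+\dfrac{\underline\alpha_i(\wl_i-\omega_i)}{\wl_i\thr-\omega_i}\Big\}&\text{if }\omega_i<\wl_i\thr .
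\end{cases}
\]

\begin{lemma}[Frequency invariance, cf.~\cite{ZC}]\label{lem:safe}
The map $\Pi_i$ is locally Lipschitz, is $1$-Lipschitz in $v$, and satisfies $y_i\Pi_i(x,v)\le y_iv$. If $u_i(t)=\Pi_i(x(t),v(t))$ along a solution of~\eqref{eq:swing} and $\omega_i(0)\in[\wl_i,\wu_i]$, then $\omega_i$ remains in this interval.
\end{lemma}

\begin{proof}
The two fractions tend to $+\infty$ and $-\infty$, respectively, as $\omega_i$ approaches the corresponding threshold. Hence $\Pi_i(x,v)=v$ near every point at which $\omega_i$ equals a threshold. The Lipschitz properties follow. Clipping lowers $v$ only when $y_i>0$ and raises it only when $y_i<0$, which gives the inequality. Finally, $M_i\dot\omega_i=u_i-q_i$ is negative when $\omega_i>\wu_i$ and positive when $\omega_i<\wl_i$.
\end{proof}

\subsection{Constraint ensuring asymptotic stability}

The restriction $V<c$ comes from the failure of the sine to be monotone. Define $\psi(s)=\sin s$ for $|s|\le\pi/2$ and $\psi(s)=\sgn s$ otherwise. We introduce the line correction, the corrected power mismatch, and the residuals:
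\[
\phi(\lambda)=BY\big(\sin\lambda-\psi(\lambda)\big),\qquad h(x)=q(x)-\phi(\lambda),\qquad r_i(x)=y_i^2+h_i(x)^2 .
\]
Bus $i$ can evaluate $\phi_i$, $h_i$ and $r_i$ from its own measurements, without knowing $\lambda^\infty$. The correction $\phi$ is bounded and vanishes on $\overline\Gamma$. Let $r=\sum_ir_i$ and
\[
W(x)=\tfrac12y^\top My+\sum_{k=1}^mY_k\int_{\lambda_k^\infty}^{\lambda_k}\big(\psi(s)-\psi(\lambda_k^\infty)\big)\,ds .
\]

\begin{lemma}[Modified energy]\label{lem:W}
The following hold.
\begin{enumerate}
\item The sublevel sets of $W$ are compact. On each compact subset of $X$, both $W$ and $r$ are bounded above and below by positive multiples of $\|\tilde x\|^2$.
\item Along~\eqref{eq:swing}, $\dot W=y^\top(u-\phi)-y^\top Dy$.
\item $W=V$ when $\lambda\in\overline\Gamma$, and $W(x)<c$ implies $\lambda\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The equilibrium equation gives
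\begin{equation}\label{eq:h}
h=Dy+BY\big(\psi(\lambda)-\psi(\lambda^\infty)\big).
\end{equation}
The function $\psi$ is nondecreasing and $1$-Lipschitz, and $\psi'(\lambda_k^\infty)>0$. Thus each integral in $W$ is convex, nonnegative, and grows at least linearly at infinity. This gives compactness of the sublevel sets.

On a bounded set, the quotients $(\psi(s)-\psi(\lambda_k^\infty))/(s-\lambda_k^\infty)$ lie in $[\epsilon,1]$ for some $\epsilon>0$. This gives both bounds on $W$ and the upper bound on $r$. For the lower bound, write $z=\lambda-\lambda^\infty=B^\top\vartheta$ with $\|\vartheta\|\le C\|z\|$, where $C$ depends only on $B$. By~\eqref{eq:h},
\[
\vartheta^\top(h-Dy)=z^\top Y\big(\psi(\lambda)-\psi(\lambda^\infty)\big)\ge\epsilon\min_kY_k\,\|z\|^2 .
\]
Hence $\|z\|$ is at most a constant times $\|h\|+\|y\|$, which proves 1.

Since $\dot\lambda=B^\top y$, we have $\dot W=y^\top(u-\phi-h)+y^\top(h-Dy)$, which is 2. The first claim in 3 is immediate. For the second, $c$ is the smallest value that any one line term of $W$ takes at $\pm\pi/2$. By convexity, that term is at least $c$ whenever $|\lambda_k|\ge\pi/2$.
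\end{proof}

A \emph{backup} is a policy $\nu$ for which there are $\tilde D_i<D_i$ with
\begin{equation}\label{eq:backup}
y^\top\nu(x)\le y^\top\tilde Dy\qquad\text{for all }x\in X .
\end{equation}
It is \emph{buswise} if $y_i\nu_i(x)\le\tilde D_iy_i^2$ for every $i$ and $x$. The zero policy is a buswise backup, and by~\eqref{eq:old} every policy in the search space of~\cite{YZC} is a backup. A backup vanishes wherever $y=0$. To see this, fix $\lambda$, put $y=s\,\nu(\lambda,\omega^\infty\ones)$ in~\eqref{eq:backup}, divide by $s$, and let $s\downarrow0$.

Given an arbitrary \emph{nominal} policy $\mu$ and switching times $t_i\in[0,\infty]$, consider the input
\begin{equation}\label{eq:control}
u_i(t)=
\begin{cases}
\Pi_i\big(x,\mu_i(x)\big)&\text{if }t<t_i,\\
\Pi_i\big(x,\nu_i(x)+\phi_i(\lambda)\big)&\text{if }t\ge t_i .
\end{cases}
\end{equation}
For a class-$\Kc$ function $\sigma$, we define the \emph{budget} drawn by bus $i$ as
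\begin{equation}\label{eq:budget}
b_i=y_i(u_i-\phi_i)-D_iy_i^2+\sigma(r_i).
\end{equation}
This is the net power that the bus adds to $W$, plus a charge for being away from equilibrium. Lemma~\ref{lem:W} gives
\begin{equation}\label{eq:Wdot}
\dot W=\sum_i\big(b_i-\sigma(r_i)\big).
\end{equation}
The budgets need not cancel at each instant. It suffices to bound their accumulated sum.

\begin{lemma}[Sufficient condition for convergence]\label{lem:stab}
Suppose that all $t_i$ are equal or that $\nu$ is buswise. Let $x$ be the maximal solution of~\eqref{eq:swing} and~\eqref{eq:control} from $x_0\in X$, and suppose that on its domain
\begin{equation}\label{eq:ledger}
\sum_i\int_0^{\min\{t,t_i\}}b_i\,ds\le R .
\end{equation}
Then $x$ is defined for all $t\ge0$, satisfies $W(x(t))\le W(x_0)+R$, and converges to $x^\infty$.
\end{lemma}

\begin{proof}
Let $\epsilon=\min_i(D_i-\tilde D_i)$ and $A(t)=\{i:t\ge t_i\}$. By Lemma~\ref{lem:safe}, $y_i(u_i-\phi_i)\le y_i\nu_i$ for $i\in A(t)$. Under either hypothesis, the terms of~\eqref{eq:Wdot} with $i\in A(t)$ therefore sum to at most $-\epsilon\sum_{i\in A(t)}y_i^2$. Integration yields
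\[
W(x(t))+\sum_i\int_0^{\min\{t,t_i\}}\sigma(r_i)\,ds+\epsilon\sum_i\int_{\min\{t,t_i\}}^ty_i^2\,ds\le W(x_0)+R .
\]
Thus $x$ stays in a compact set, exists for all time, and has a bounded derivative. In particular, any continuous function of $x(t)$ is uniformly continuous in $t$.

By Barbalat's lemma, $r_i\to0$ if $t_i=\infty$, and $y_i\to0$ if $t_i<\infty$. Hence $y\to0$, and so $\nu(x(t))\to0$. Now let $t_i<\infty$. For large $t$, bus $i$ is in its dead zone and $M_i\dot y_i=\nu_i-h_i$. Barbalat's lemma gives $\dot y_i\to0$, so $h_i\to0$. We conclude that $r\to0$, and Lemma~\ref{lem:W} gives $x\to x^\infty$.
\end{proof}

\subsection{Distributed budget exchange}

Condition~\eqref{eq:ledger} involves the whole network. To enforce it locally, we give each bus an account $e_i$ from which it pays $b_i$, and we let it switch when the account is empty. The difficulty is that one account might run empty while others are still full, which would interrupt a feasible policy. Moreover, Lyapunov stability calls for a reserve that vanishes at equilibrium, so a bus far from the disturbance may start with nothing. We address both issues with the law
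\begin{equation}\label{eq:account}
\dot e_i=-b_i+\kappa\sum_{j\in\Nc_i}\log\frac{e_j}{e_i},
\end{equation}
where $\kappa>0$ is arbitrary.

\begin{proposition}[Simultaneous depletion]\label{prop:exchange}
Let $b:[0,\tau)\to\R^n$ be continuous, with $\tau\in(0,\infty]$, and let $e^0\neq0$ have nonnegative entries. Put
\[
E(t)=\sum_ie_i^0-\int_0^t\sum_ib_i\,ds .
\]
Let $t^*$ be the first zero of $E$, with $t^*=\tau$ if there is none. There is a unique continuous $e:[0,t^*)\to\R^n$ with $e(0)=e^0$ that is positive and solves~\eqref{eq:account} on $(0,t^*)$.

Moreover, let $0<t_1\le t^*$ with $t_1<\tau$, and let $S>0$ bound $\|b\|_1$ on $[0,t_1]$. Then, for all $i$ and $t\in[0,t_1)$,
\begin{equation}\label{eq:harnack}
\delta\min\{E(t),St\}\le e_i(t)\le E(t),\qquad\delta=\frac{\exp(-2(n-1)S/\kappa)}{n!}.
\end{equation}
In particular, if $t^*<\tau$, all accounts tend to zero as $t\uparrow t^*$, and the transfers $\kappa\log(e_j/e_i)$ stay bounded near $t^*$.
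\end{proposition}

\begin{proof}
\emph{Step 1: positive initial data.} Suppose that all $e_i^0>0$, and consider the maximal positive solution. The transfers cancel in the sum, so $\sum_ie_i=E$. This gives the upper bound in~\eqref{eq:harnack}.

For the lower bound, work on the part of $[0,t_1)$ where the solution exists. The function $g(t)=\min\{E(t),St\}$ is $S$-Lipschitz and $g(0)=0$. Let $s_l(t)$ be the sum of the $l$ smallest entries of $e(t)$, and define
\[
\delta_n=1,\qquad\delta_l=\frac{\exp(-2S/\kappa)}{l+1}\,\delta_{l+1}\quad(1\le l<n).
\]
We prove $s_l\ge\delta_lg$ by downward induction on $l$. The case $l=n$ holds because $s_n=E$.

Assume the claim for $l+1$. The function $s_l$ is a minimum of finitely many $C^1$ functions, so it is locally Lipschitz. Consider a time $t>0$ at which $s_l$ and $g$ are differentiable and $s_l<\delta_lg$. Let $A$ index $l$ smallest entries at that time. The function $\sum_{i\in A}e_i-s_l$ is nonnegative and vanishes at $t$, so $\dot s_l=\sum_{i\in A}\dot e_i$ there. For $i\in A$ and $j\notin A$ we have
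\[
e_i<\delta_lg,\qquad(l+1)e_j\ge s_{l+1}\ge\delta_{l+1}g,
\]
and hence $\kappa\log(e_j/e_i)>2S$. Transfers within $A$ cancel, and at least one line leaves $A$. Therefore
\[
\dot s_l\ge-S+2S\ge\delta_l\dot g .
\]
So $s_l-\delta_lg$ starts nonnegative and is nondecreasing on every interval on which it is negative. It is thus never negative, which completes the induction.

Since $\delta_1=\delta$, the case $l=1$ gives~\eqref{eq:harnack}. This bound prevents the solution from leaving the open positive orthant before $t^*$, so it exists on $[0,t^*)$.

\emph{Step 2: contraction.} Let $e,e'$ be positive solutions with the same $b$, and put $z_i=\log(e_i/e_i')$. Then $z_i$ has the sign of $e_i-e_i'$. For almost every $t$,
\[
\frac{d}{dt}\|e-e'\|_1=-\kappa\sum_{\text{lines }\{i,j\}}(\sgn z_i-\sgn z_j)(z_i-z_j)\le0 .
\]
Applying this on $[t_0,t]$ and letting $t_0\downarrow0$ proves uniqueness, also for initial data with zero entries.

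\emph{Step 3: nonnegative initial data.} For $\eta>0$, let $e^\eta$ be the solution from $e^0+\eta\ones$. By Step 1 it exists on $[0,t^*)$, and on $[0,t_1)$ it satisfies
\[
\delta\min\{E,St\}\le e_i^\eta\le E+n\eta .
\]
By Step 2, $\|e^\eta-e^{\eta'}\|_1\le n|\eta-\eta'|$. Hence $e^\eta$ converges uniformly, as $\eta\downarrow0$, to a continuous function $e$ satisfying $e(0)=e^0$ and~\eqref{eq:harnack}. This limit is positive on $(0,t^*)$. Passing to the limit in the integral form of~\eqref{eq:account} on compact subintervals shows that it is a solution.

Finally, if $t^*<\tau$, take $t_1=t^*$. Near $t^*$ we have $E(t)\le St$, so $\delta\le e_j/e_i\le1/\delta$.
\end{proof}

The singularity of the logarithm matters here. If transfers were bounded on bounded sets of balances, a large constant $b_1=-b_2$ would empty one account while $E$ stayed constant.

\subsection{Distributed, stable and safe control policies}

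Fix a backup $\nu$ and a gain $\kappa>0$. A \emph{design} is a triple $(\alpha,\sigma,\rho)$, with $\alpha$ and $\sigma$ as above and with $\rho$ either of class $\Kc$ or identically zero. The \emph{budget filter} applies~\eqref{eq:control}, with accounts governed by~\eqref{eq:budget} and~\eqref{eq:account}, and with
\begin{equation}\label{eq:init}
e_i(0)=\rho\big(r_i(x_0)\big),\qquad t_i=\inf\{t>0:e_i(t)=0\}.
\end{equation}
The total initial reserve is $R(x_0)=\sum_i\rho(r_i(x_0))$. If $R(x_0)>0$, equation~\eqref{eq:account} is understood as in Proposition~\ref{prop:exchange}. If $R(x_0)=0$, the accounts rest at zero and all $t_i=0$. An account is held at zero after its switching time.

The filter at bus $i$ uses only local measurements and parameters, the number $\omega^\infty$, and the neighbors' balances. The controller is therefore distributed whenever $\mu$ and $\nu$ are.

\begin{theorem}[Exact search space with global stability and safety guarantees]\label{thm:main}
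Consider~\eqref{eq:swing} with the budget filter.

\smallskip\noindent
\textup{(a)} For every nominal policy $\mu$, every design, and every $x_0\in X$, the following hold.
\begin{enumerate}
\item The solution exists and is unique for all $t\ge0$. All switching times are equal to
\begin{equation}\label{eq:tstar}
t^*=\inf\Big\{t\ge0:\ W(x(t))+\int_0^t\sum_i\sigma(r_i)\,ds\ge W(x_0)+R(x_0)\Big\}\in[0,\infty].
\end{equation}
\item $W(x(t))\le W(x_0)+R(x_0)$ for all $t\ge0$.
\item With the initialization~\eqref{eq:init}, $x^\infty$ is Lyapunov stable, and $x(t)\to x^\infty$.
\item For each $i$, if $\omega_i(0)\in[\wl_i,\wu_i]$, then $\omega_i(t)\in[\wl_i,\wu_i]$ for all $t\ge0$.
\item If $\mu$ and $\nu$ vanish near $x^\infty$, then $u(t)=0$ for all large $t$.
\end{enumerate}

\noindent
\textup{(b)} Let $\Oc\subset\Qc$ be open in $X$ and contain $x^\infty$. A policy $\mu$ is feasible on $\Oc$ if and only if, for every compact $K\subset\Oc$, there is a design such that
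\begin{equation}\label{eq:transparent}
u(t)=\mu(x(t))\qquad\text{for all }t\ge0\text{ and all }x_0\in K .
\end{equation}
For a given $K$, one design can be chosen to serve any finite family of policies feasible on $\Oc$.

\smallskip\noindent
\textup{(c)} If $\mu$ is feasible on $\Oc$ and locally exponentially stabilizing, and $K\subset\Oc$ is compact, then~\eqref{eq:transparent} holds for all sufficiently large $a$ with the linear design
\begin{equation}\label{eq:linear}
\sigma(s)=s,\qquad\rho(s)=as,\qquad\overline\alpha_i(s)=\underline\alpha_i(s)=as .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Part (a).} If $R(x_0)=0$, then all $t_i=0$ and~\eqref{eq:ledger} holds trivially. Suppose that $R(x_0)>0$. Before the first switch, the accounts do not affect the plant. The state therefore follows the unique maximal solution, defined on some $[0,\tau)$, of the locally Lipschitz system with $u_i=\Pi_i(x,\mu_i(x))$. Apply Proposition~\ref{prop:exchange} with $b$ evaluated along this solution. By~\eqref{eq:Wdot},
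\begin{equation}\label{eq:E}
E(t)=R(x_0)+W(x_0)-W(x(t))-\int_0^t\sum_i\sigma(r_i)\,ds .
\end{equation}
If $E$ has no zero, then $W$ is bounded, so $\tau=\infty$ and no bus switches. Otherwise, all accounts are positive between time zero and the first zero of $E$, and all vanish there. From then on, the state follows the locally Lipschitz system given by the second line of~\eqref{eq:control}.

This proves uniqueness and~\eqref{eq:tstar}. The left side of~\eqref{eq:ledger} equals $R(x_0)-E(\min\{t,t^*\})\le R(x_0)$. In all cases, Lemma~\ref{lem:stab} gives global existence, statement 2, and convergence. Stability follows from statement 2 and Lemma~\ref{lem:W}, because $W(x_0)+R(x_0)\to0$ as $x_0\to x^\infty$. Statement 4 is Lemma~\ref{lem:safe}. Statement 5 follows from convergence, since $\phi=0$ and $\Pi_i(x,0)=0$ near $x^\infty$.

\smallskip
\emph{Part (b), sufficiency.} Under~\eqref{eq:transparent}, the filtered solutions from $K$ are the solutions under $u=\mu(x)$. Taking $K=\{x_0\}$ in (a) gives global existence, safety and convergence for each $x_0\in\Oc$. Taking $K$ to be a small closed ball around $x^\infty$ shows that $x^\infty$ is a stable equilibrium.

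\smallskip
\emph{Part (b), necessity.} Let $\mu$ be feasible on $\Oc$, and write $x(t;x_0)$ for the solutions under $u=\mu(x)$. We may assume that $x^\infty\in K$.

These solutions converge uniformly over $K$. Indeed, given a neighborhood of $x^\infty$, stability provides an open ball from which solutions never leave that neighborhood. Each solution from $K$ enters the ball at some time, and nearby solutions are in it at the same time. A finite subcover of $K$ gives a common time. It follows that
\[
\Omega=\{x(t;x_0):t\ge0,\ x_0\in K\}
\]
is compact. We now choose $\alpha$, $\sigma$ and $\rho$ in turn.

\emph{Choice of $\alpha$.} For each $t$, the flow maps $\Oc$ homeomorphically onto an open subset of $X$, and this subset lies in $\Qc$. Hence $\Omega\subset\interior\Qc$. By compactness, there is $d>0$ with $\wl_i+d\le\omega_i\le\wu_i-d$ on $\Omega$ for all $i$. Take $\overline\alpha_i(s)=\underline\alpha_i(s)=as$, with $a>0$ so large that
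\[
\frac{ad}{\wu_i-\wl_i}\ge\max_\Omega|\mu_i-q_i|\qquad\text{for all }i .
\]
Then $\Pi_i(x,\mu_i(x))=\mu_i(x)$ on $\Omega$.

\emph{Choice of $\sigma$.} We argue as in Massera's lemma~\cite{Mas}. By uniform convergence, there is a continuous, strictly decreasing function $\bar r$ on $[0,\infty)$, tending to zero, with $r(x(t;x_0))\le\bar r(t)$ for all $x_0\in K$. Define $\sigma(0)=0$ and $\sigma(\bar r(t))=\exp(-t)$, and extend $\sigma$ with slope one beyond $\bar r(0)$. This function is of class $\Kc$, and $\sigma(r_i(x(t;x_0)))\le\exp(-t)$. Hence
\[
G(x_0)=\sup_{t\ge0}W(x(t;x_0))+\int_0^\infty\sum_i\sigma\big(r_i(x(t;x_0))\big)\,dt
\]
is bounded on $K$. By stability and dominated convergence, $G(x_0)\to0$ as $x_0\to x^\infty$ in $K$.

\emph{Choice of $\rho$.} Let
\[
\bar G(s)=\sup\{G(x_0):x_0\in K,\ \max_ir_i(x_0)\le s\}.
\]
This function is bounded and nondecreasing. By Lemma~\ref{lem:W}, it tends to $\bar G(0)=0$ as $s\downarrow0$. Therefore $\rho(s)=s+\int_1^2\bar G(sv)\,dv$ is of class $\Kc$ and dominates $\bar G$. In particular, $R(x_0)\ge G(x_0)$ on $K$.

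Now let $x_0\in K\setminus\{x^\infty\}$. Until the switch, the filtered solution is $x(t;x_0)$, and~\eqref{eq:E} gives
\[
E(t)\ge R(x_0)+W(x_0)-G(x_0)\ge W(x_0)>0 .
\]
So the switch never occurs, and~\eqref{eq:transparent} holds. For $x_0=x^\infty$, both the filtered input and $\mu(x^\infty)$ are zero.

The inequalities just used remain valid if $a$ and $\rho$ are increased and $\sigma$ is decreased. For a finite family, we therefore take the largest $a$, the pointwise maximum of the functions $\rho$, and the pointwise minimum of the functions $\sigma$.

\smallskip
\emph{Part (c).} Local exponential stability and uniform convergence give $C,\epsilon>0$ with
\[
\|\tilde x(t;x_0)\|\le C\exp(-\epsilon t)\|\tilde x_0\|\qquad\text{for all }x_0\in K .
\]
Take $\sigma(s)=s$. Lemma~\ref{lem:W}, applied on $\Omega$, gives $G(x_0)\le C'r(x_0)$ for some constant $C'$. Thus $R(x_0)=a\,r(x_0)\ge G(x_0)$ for $a\ge C'$, and we conclude as in (b).
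\end{proof}

By~\eqref{eq:tstar}, the buses switch exactly when a central supervisor monitoring~\eqref{eq:ledger} would first find the reserve exhausted. This holds for every $\kappa>0$ and every connected graph.

\begin{remark}[Relation to the earlier theorem]
Take $\rho=0$, and let $\nu$ be a policy from~\cite[Theorem 4.4]{YZC} with locally Lipschitz barrier functions $\alpha$. Then $t^*=0$ and $W$ is nonincreasing. If $W(x_0)<c$, Lemma~\ref{lem:W} shows that $W=V$ and $\phi=0$ along the solution. The clipping is inactive, so $u=\nu(x)$, and part (a) gives the conclusions of that theorem.

More generally, if $\mu_i$ and $\nu_i$ vanish in the dead zone, then so does $u_i$, provided $W(x_0)+R(x_0)<c$. For general initial states, $\phi$ may act inside the dead zones. This cannot be avoided if convergence is to be global: otherwise $(\lambda^\infty+2\pi B^\top z,\omega^\infty\ones)$ would be an equilibrium for every integer vector $z$.
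\end{remark}

\begin{remark}[Imperfect exchange]
The law~\eqref{eq:account} has unbounded gain near empty accounts, but safety and convergence do not depend on it. Let $\nu$ be buswise. Consider any protocol whose transfers never create credit, though they may be delayed, lost, or absent. Suppose that each bus pays $b_i$ until it switches and never lets its balance become negative. Then~\eqref{eq:ledger} holds with $R=R(x_0)$, so Lemmas~\ref{lem:safe} and~\ref{lem:stab} still give statements 2--4 of part (a). Imperfect exchange can thus cause an unnecessary switch, but not a loss of safety or stability.
\end{remark}

It is natural to ask whether a more elaborate function of the current state could replace the accounts. The next result rules this out, even for centralized filters.

\begin{proposition}[Necessity of memory]\label{prop:memory}
On every network as above, there are distributed policies $\mu^+,\mu^-,\mu^0$ with the following properties. Both $\mu^+$ and $\mu^-$ are feasible on a ball around $x^\infty$. If $F:X\times\R^n\to\R^n$ is any map with $F(x,\mu^\pm(x))=\mu^\pm(x)$ near $x^\infty$, then the system with $u=F(x,\mu^0(x))$ has nonconstant periodic solutions arbitrarily close to $x^\infty$.
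\end{proposition}

\begin{proof}
Let $\zeta$ be an eigenvector of $BB^\top$ with eigenvalue $\varpi^2>0$. Put $\varsigma_i=1$ if $\zeta_i\ge0$ and $\varsigma_i=-1$ otherwise. Both signs occur, since $\zeta\perp\ones$. With $z=\lambda-\lambda^\infty$, define
\[
\mu_i^0=q_i-M_i[Bz]_i,\qquad\mu_i^\pm=\mu_i^0-M_iy_i\max\{0,\pm\varsigma_iy_i\}.
\]
Under $\mu^\pm$, the function $H=\frac12\|\tilde x\|^2$ satisfies
\[
\dot H=-\sum_iy_i^2\max\{0,\pm\varsigma_iy_i\}\le0 .
\]
Hence balls centered at $x^\infty$ are forward invariant.

Consider a solution along which $\dot H\equiv0$. Then $\pm\varsigma_iy_i\le0$ for all $i$, and $\dot y=-Bz$. Each $\vartheta_i(t)=\int_0^ty_i\,ds$ is monotone, with at least one nonpositive and at least one nonnegative. Their differences are bounded, because $B^\top\vartheta=z(t)-z(0)$ and the graph is connected. So every $\vartheta_i$ is bounded and converges. Applying Barbalat's lemma twice gives $y\to0$ and $Bz\to0$. Since $z\in\Range(B^\top)$, also $z\to0$. As $H$ is constant, it must be zero. LaSalle's invariance principle~\cite[Theorem 4.4]{Kha} now shows that $\mu^\pm$ are feasible on every open ball centered at $x^\infty$ and contained in $\Qc$.

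Under $\mu^0$, for every $\epsilon>0$, there is the periodic solution
\[
z=\epsilon B^\top\zeta\cos(\varpi t),\qquad y=-\epsilon\varpi\zeta\sin(\varpi t).
\]
At each time, the numbers $\varsigma_iy_i$ are all nonpositive or all nonnegative. Therefore $\mu^0(x)$ equals $\mu^+(x)$ or $\mu^-(x)$ at each point of the orbit. For small $\epsilon$, it follows that $F(x,\mu^0(x))=\mu^0(x)$ on the orbit, which is thus a solution of the filtered system.
\end{proof}

In contrast, Theorem~\ref{thm:main} provides one design that passes both $\mu^+$ and $\mu^-$ near $x^\infty$ and still makes the system converge when the nominal policy is $\mu^0$.

\section{Synthesis of Distributed Neural Network Controllers}

Theorem~\ref{thm:main}(a) places no structural condition on the nominal policy. We may take each $\mu_i$ to be a ReLU network with one hidden layer and unconstrained weights, whose inputs are the measurements at bus $i$ and its neighbors. Every choice of weights then gives a safe and stabilizing controller. The next result shows that, with the one-parameter design~\eqref{eq:linear}, this family loses nothing in the cost~\eqref{eq:cost}.

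\begin{corollary}[No optimality gap]\label{cor:nn}
Let $\mu$ be a distributed policy feasible on $\Oc$, let $K\subset\Oc\setminus\{x^\infty\}$ be compact, and let $T,\epsilon>0$. There are networks $\hat\mu_i$ as above and $a>0$ such that the filtered controller with nominal policy $\hat\mu$ and design~\eqref{eq:linear} has cost within $\epsilon$ of the cost of $\mu$, for every $x_0\in K$.
\end{corollary}

\begin{proof}
Let $\Omega$ be the compact set from the proof of Theorem~\ref{thm:main}(b). The residual $r$ has a positive minimum on $K$. We can therefore choose $a$ so large that clipping does not alter $\mu$ on $\Omega$, and that the function~\eqref{eq:E} is at least $1$ on $[0,T]$ along every solution of $u=\mu(x)$ from $K$.

ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets~\cite{LLPS}. For any $\eta>0$, we can thus choose $\hat\mu_i$ within $\eta$ of $\mu_i$ on a fixed compact neighborhood of $\Omega$. By Lemma~\ref{lem:safe}, the clipped policies also differ by at most $\eta$ there.

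Gronwall's inequality shows that, as $\eta\to0$, the states and inputs under the clipped policy $\hat\mu$ converge to those under $\mu$, uniformly on $[0,T]\times K$. The same then holds for $E$ and for the cost. For small $\eta$, we have $E>0$ on $[0,T]$, so no switch occurs on this interval and the costs differ by at most $\epsilon$.
\end{proof}

The corollary concerns the expressiveness of the parameterization. It does not assert that a training algorithm finds these weights.

\section{Case Study}

We compare the two search spaces on an example that can be treated analytically. Consider a star with center $0$ and leaves $1,\dots,N+1$, where $N\ge2$. All inertias, dampings and susceptances equal one, and $p=0$. With $\lambda_j$ the angle of leaf $j$ relative to the center,
\[
\dot\lambda_j=\omega_j-\omega_0,\qquad\dot\omega_j=-\omega_j-\sin\lambda_j+u_j,\qquad\dot\omega_0=-\omega_0+\sum_{j=1}^{N+1}\sin\lambda_j+u_0 .
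\]
The limits are $|\omega_j|\le1$ at the leaves and $|\omega_0|\le\Delta=1/(40N)$ at the center. We take $T=1$ and $0\le\gamma\le N^{-1/4}$. The initial state $x_0$ has $\lambda_1=1$ and all other entries zero. Since $V(x_0)=1-\cos1<1=c$, it lies in the region covered by~\cite{YZC}.

\begin{proposition}[Unbounded cost ratio]\label{prop:gap}
For this network and initial state:
\begin{enumerate}
\item Every input that keeps $|\omega_0|\le\Delta$ and satisfies $\omega_ju_j\le2\omega_j^2$ for $j\ge2$ has $J\ge1/100$. This includes every policy in the search space of~\cite[Theorem 4.4]{YZC}, for every choice of its parameters.
\item There are a distributed nominal policy and a design for which the budget filter gives $J\le CN^{-1/4}$, where $C$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Statement 1.} Let $H_j=\frac12\omega_j^2+1-\cos\lambda_j$. For $j\ge2$, using $\sin^2s\le2(1-\cos s)$,
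\[
\dot H_j=-\omega_j^2+\omega_ju_j-\omega_0\sin\lambda_j\le\omega_j^2+\sin^2\lambda_j+\tfrac14\Delta^2\le2H_j+\tfrac14\Delta^2 .
\]
As $H_j(0)=0$, we obtain $H_j\le\Delta^2$, and hence $|\sin\lambda_j|\le2\Delta$, on $[0,1]$.

Suppose that $J<1/100$. Then $\int_0^1|u_i|\,dt<1/10$ for every $i$. Variation of constants gives $|\omega_1(t)|\le t+1/10$. Thus
\[
|\lambda_1(t)-1|\le\tfrac12+\tfrac1{10}+\Delta\le\tfrac58,
\]
and so $\sin\lambda_1>1/3$ on $[0,1]$. Integrating the equation of the center yields
\[
-\int_0^1u_0\,dt\ge\frac13-2N\Delta-2\Delta>\frac1{10},
\]
a contradiction. The policies of~\cite{YZC} are safe from $x_0$ and satisfy~\eqref{eq:old}, so the bound applies to them.

\smallskip
\emph{Statement 2.} Put $\ell=N^{1/4}$ and define
\[
\mu_0=-\sum_{j=1}^{N+1}\sin\lambda_j,\qquad\mu_1=0,\qquad
\mu_j=(1-2\ell)\omega_j+\sin\lambda_j-\ell^2\Big(\lambda_j+\frac{\sin\lambda_1}N\Big)\quad(j\ge2).
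\]
This policy is distributed, because $\lambda_1$ is measured at the center, a neighbor of every leaf. The closed-loop Jacobian at the origin is block triangular. Its diagonal blocks have characteristic polynomials $s+1$, $s^2+s+1$ and $(s+\ell)^2$. Hence the origin is locally exponentially stable.

From $x_0$ we have $\omega_0\equiv0$, and leaf $1$ is a damped pendulum with $H_1\le1-\cos1$. It converges to the origin with $|\omega_1|\le\sqrt{2(1-\cos1)}<1$. Thus $f=\sin\lambda_1$ satisfies $|f|\le1$, $|\dot f|\le1$ and $f\to0$.

The other leaves move identically, and $w=-N\lambda_j$ solves
\[
\ddot w+2\ell\dot w+\ell^2w=\ell^2f,\qquad w(0)=\dot w(0)=0 .
\]
So $w$ is the convolution $g*f$, with $g(t)=\ell^2t\exp(-\ell t)$. Let $\Phi(t)=\int_t^\infty g=(1+\ell t)\exp(-\ell t)$. We have
\[
\int_0^\infty g=1,\qquad\int_0^\infty\Phi=\frac2\ell,\qquad\int_0^\infty\Phi^2=\frac5{4\ell},\qquad g\le\min\{\ell\Phi,\ell/2\}.
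\]
Integration by parts gives $f-w=f(0)\Phi+\Phi*\dot f$, and differentiation gives $\dot w=f(0)g+g*\dot f$. Together with the equation for $w$, these yield
\[
|w|\le1,\qquad|f-w|\le\Phi+\frac2\ell,\qquad|\dot w|\le g+1,\qquad|\ddot w|\le3\ell^2\Phi+4\ell .
\]
In particular, $|\omega_j|\le(1+\ell/2)/N<1$ for $j\ge2$. The solution therefore stays in $\interior\Qc$, and it converges to the origin because $f\to0$.

By local exponential stability and continuous dependence, $\mu$ is feasible on an open set containing $x_0$ and the origin. Theorem~\ref{thm:main}(c), with $K=\{x_0\}$, gives a design that leaves $\mu$ unchanged along this solution.

It remains to bound the cost. We have $u_0=-f+N\sin(w/N)$ and, for $j\ge2$, $u_j=\dot\omega_j+\omega_j+\sin\lambda_j$. Hence
\[
|u_0|\le|f-w|+\frac1{6N^2}\le\Phi+\frac3\ell,\qquad N|u_j|\le|\ddot w|+|\dot w|+|w|\le4\ell^2\Phi+6\ell .
\]
It follows that $\int_0^1u_0^2=O(1/\ell)$ and $\sum_{j\ge2}\int_0^1u_j^2=O(\ell^3/N)=O(1/\ell)$. Finally,
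\[
\gamma\|\omega\|^2\le\gamma\Big(1+\frac{(1+\ell/2)^2}N\Big)=O(1/\ell).
\]
All implied constants are absolute, which completes the proof.
\end{proof}

The gain has a simple explanation. The undisturbed leaves can share the task of absorbing the flow into the center, but they must first inject energy to set themselves in motion. Condition~\eqref{eq:old} prevents this, whereas stored budgets allow it. The same lower bound applies to safe controllers satisfying the sign conditions of~\cite{ZC,CJZ}. The comparison is asymptotic in $N$, and we have not optimized its constants.

\section{Conclusions}

For lossless, fully actuated swing networks, storing and exchanging budgets turns a sufficient condition for safe stabilization into a necessary and sufficient one. The resulting distributed filter guarantees frequency safety and global asymptotic stability for every locally Lipschitz nominal policy. On compact subsets of an open set where a policy is feasible, the filter can be tuned to leave that policy unchanged. A memoryless filter cannot in general do both, and the enlarged search space can lower the cost by an unbounded factor.

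Our analysis covers one transient, with constant injections and exact continuous-time measurements, and we have not tested the filter numerically. Open problems include actuator limits, rules for refilling the accounts under recurring disturbances, and bounds on the additional reserve needed when communication is sampled or delayed.

\begin{thebibliography}{99}

\bibitem{YZC} Z. Yuan, C. Zhao, J. Cort\'es, Reinforcement learning for distributed transient frequency control with stability and safety guarantees, Systems \& Control Letters 185 (2024). arXiv:2207.03329.

\bibitem{ZC} Y. Zhang, J. Cort\'es, Distributed transient frequency control for power networks with stability and performance guarantees, Automatica 108 (2019). arXiv:1809.05642.

\bibitem{CJZ} W. Cui, Y. Jiang, B. Zhang, Reinforcement learning for optimal primary frequency control: A Lyapunov approach, IEEE Transactions on Power Systems 38 (2023).

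\bibitem{ML} X. Mo, T. Liu, Distributed frequency control for multi-area power systems considering transient frequency safety, arXiv:2509.07345.

\bibitem{CMDC} Y. Chen, P. Mestres, E. Dall'Anese, J. Cort\'es, Safe policy optimization via control barrier function-based safety filters, arXiv:2604.01392.

\bibitem{FGF} L. Furieri, C. L. Galimberti, G. Ferrari-Trecate, Neural system level synthesis: Learning over all stabilizing policies for nonlinear systems, IEEE Conference on Decision and Control, 2022. arXiv:2203.11812.

\bibitem{SMF} D. Saccani, L. Massai, G. Ferrari-Trecate, Distributed performance boosting through neural control for plug-and-play networks, arXiv:2610.23292.

\bibitem{SSFF} D. Saccani, H. Shen, L. Furieri, G. Ferrari-Trecate, Safety-aware performance boosting for constrained nonlinear systems, arXiv:2603.19361.

\bibitem{Sha} L. Sha, Using simplicity to control complexity, IEEE Software 18 (2001).

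\bibitem{MBO} G. Malaniya, A. Bolychev, P. Osinenko, A universal policy wrapper with guarantees, arXiv:2611.02888.

\bibitem{ZPSC} R. Zanella, G. Palli, S. Stramigioli, F. Califano, Learning passive policies with virtual energy tanks in robotics, arXiv:2301.12759.

\bibitem{RFSB} P. Robuffo Giordano, A. Franchi, C. Secchi, H. H. B\"ulthoff, A passivity-based decentralized strategy for generalized connectivity maintenance, International Journal of Robotics Research 32 (2013).

\bibitem{Vaz} J. L. V\'azquez, The mathematical theories of diffusion. Nonlinear and fractional diffusion, arXiv:1706.08241.

\bibitem{LTS} J. G. Lee, S. Trenn, H. Shim, Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling, Automatica 141 (2022).

\bibitem{LDD} M. Li, N. De Carli, D. V. Dimarogonas, Distributed control barrier functions with feasibility-preserving adaptive allocation, arXiv:2612.13203.

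\bibitem{CPR} Y. Chen, I. R. Petersen, E. L. Ratnam, Design and stability of angle based feedback control in power systems: A negative-imaginary approach, arXiv:2310.01781.

\bibitem{Kha} H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

\bibitem{Mas} J. L. Massera, On Liapounoff's conditions of stability, Annals of Mathematics 50 (1949).

\bibitem{LLPS} M. Leshno, V. Y. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993).

\end{thebibliography}

\end{document}
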